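# The number of iterations needed to round a near optimum solution of a convex QP with a unique optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a feasible solution of a convex quadratic program near optimum if it is better than every point of every face that contains no optimum solution. With $m$ inequality constraints, the technique of Mizuno and Murty turns such a point into an exact optimum in about $m$ iterations of linear algebra. We prove that, even for strictly convex problems, every method based on rational operations and polynomially many sign tests per iteration needs $\Omega(m/\log m)$ iterations if it keeps algebraic degrees polynomial, and $\Omega(\sqrt{m/\log m})$ iterations otherwise. The hard problems contain exponentially long numbers, and this is unavoidable. If the optimum is unique and the data and starting point have size $L$, we find it in $O(\log m\,\log L)$ iterations, and the problem is in NC. For real data with a unique optimum and a Hessian of rank $r$, we use $O(r+\log m)$ iterations.

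**Key Words:** Convex quadratic programming, rounding, active set identification, parallel algorithm, lower bound.

## 1 Introduction

Mizuno and Murty [1] showed how to finish the solution of a convex quadratic program (CQP) when only a primal point is available. They start within $2^{-2L}$ of the optimum value and add one active constraint per iteration. The tolerance guarantees a geometric property: the starting point is better than every face without an optimum solution. We take this property as the definition of *near optimum*. It makes sense for real data, and it is unaffected by scaling or by redundant constraints.

An interior point method gains a fixed number of digits in $O(\sqrt m)$ iterations, so $m$ further iterations can outnumber all the earlier ones. Must the active constraints be found one at a time? We count as one *iteration* the solution of a bounded number of linear systems, each with up to $m$ right hand sides, together with ratio tests. An iteration takes polylogarithmic parallel time.

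The answer depends on whether the bound may involve the size of the data. Suppose the optimum is unique, and let $r$ be the rank of the Hessian.

* For real data, $O(r+\log m)$ iterations suffice (Theorem 1).
* For integer data, $O(\log m\,\log L)$ iterations suffice, where $L$ includes the size of the starting point. The problem is in NC (Theorem 2).
* There are strictly convex problems with $m=2r$ on which every algebraic method of polynomial degree needs $\Omega(m/\log m)$ iterations, and every algebraic method needs $\Omega(\sqrt{m/\log m})$ (Theorem 3). No complexity assumption is used, and randomization is allowed.

Thus, among methods of polynomial degree, the count in [1] is optimal up to a logarithm under the geometric hypothesis. The obstacle is curvature, since for linear programs ($r=0$) it disappears.

Active constraints can be read off in one step from a sufficiently accurate solution; see Kozlov, Tarasov and Khachiyan [2], Ye [3], and Facchinei, Fischer and Kanzow [4]. The accuracy needed depends on the smallest positive slack at the optimum, which a redundant constraint can make arbitrarily small. Our lower bound does not apply to starting points that accurate. For linear programs, Beling and Megiddo [5] reduced the sequential cost of finding a basic solution, and Karger and Koller [6] found almost basic approximate solutions in parallel. Recent strongly polynomial algorithms, such as [7], bound the total work, which is a different measure from ours. I know of no earlier polylogarithmic upper bound, or polynomial lower bound, for the problem considered here.

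Our algorithm uses Dikin's ellipsoid [8], and ray shooting to identify nonredundant constraints as in Clarkson [9]. The counting in the lower bound follows Mulmuley [10], and products are linearized as in McCormick [11]. Parametric programs with exponentially many optimum bases are known [12, 13]. What is new in our family is that a single fixed point is near optimum for all its members.

The upper bounds assume a unique optimum. We reduce the general case to finding a vertex of a polyhedron from a given point in it, but do not settle the parallel complexity of that problem.

## 2 The algorithm

Let $P$ be the problem of minimizing
$$q(x)=\tfrac12x^TQx+c^Tx$$
subject to linear equations and at most $m$ linear inequalities, where $m\ge2$ and $Q$ is positive semidefinite of rank $r$. Assume that $P$ has a unique optimum solution $x^*$. A feasible $x^1$ is near optimum exactly when the set
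$$K=\{x \text{ feasible}: q(x)\le q(x^1)\}$$
has the following property:
$$\text{an inequality that is tight at some point of } K \text{ is tight at } x^*. \tag{1}$$

We turn the inequalities tight at $x^1$ into equations, and eliminate all equations. This does not increase $r$. The constraints now read $s_i(x)=a_i^Tx-b_i\ge0$, with $s_i(x^1)>0$ for all $i$. The set $K$ is bounded, because $q$ is convex and the optimum is unique.

### Procedure for Finding Many Active Constraints at Once

The input is a point $x$ with positive slacks, a subspace $V$, and a positive semidefinite matrix $H$, such that
$$q(x+d)\le q(x^1)\quad\text{whenever } d\in V \text{ and } d^THd\le1. \tag{2}$$
Put $\alpha_i=a_i/s_i(x)$ and $M_w=H+w\sum_i\alpha_i\alpha_i^T$. For $w>0$ the matrix $M_w$ is positive definite on $V$, since a null direction would give a line in $K$. Start with $w=1$ and $\Phi=\emptyset$, and perform the following iteration $\lceil\log_4 2m\rceil$ times.

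1. Replace $w$ by $w/4$.
2. For every $i$, find the $h_i\in V$ with $h_i^TM_wd=\alpha_i^Td$ for all $d\in V$. Put $\nu_i=\alpha_i^Th_i=h_i^TM_wh_i$.
3. For every $i$ with $\nu_i>1$, add to $\Phi$ an index $j$ that maximizes $|\alpha_j^Th_i|$.
4. Replace $V$ by $\{d\in V: a_j^Td=0 \text{ for all } j\in\Phi\}$.

Let $i$ and $j$ be as in step 3, so that $|\alpha_j^Th_i|\ge\nu_i>1$. For $d=-h_i/(\alpha_j^Th_i)$, the point $x+d$ is feasible and $s_j(x+d)=0$. Also $d^THd\le d^TM_wd\le1/\nu_i<1$. Hence $x+d\in K$, and (1) gives $s_j(x^*)=0$.

We claim that, initially and after each iteration,
$$(\alpha_i^Td)^2\le d^TM_wd\quad\text{for all } i \text{ and all } d\in V. \tag{3}$$
This is clear for $w=1$. If it holds before an iteration, then every $\nu_i$ in step 2 is at most $4$. An index with $\nu_i\le1$ already satisfies (3). If $\nu_i>1$, the new subspace is $M_w$-orthogonal to $h_j$, where $j$ is the index chosen for $i$. The squared norm of the functional $\alpha_i$ on that subspace is therefore at most
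$$\nu_i-\frac{(\alpha_j^Th_i)^2}{\nu_j}\le\nu_i-\frac{\nu_i^2}{4}\le1 .$$
This proves the claim.

At the end $w\le1/(2m)$, so (3) gives
$$\max_i(\alpha_i^Td)^2\le d^THd+\tfrac12\max_i(\alpha_i^Td)^2 .$$
We have proved the following.

**Proposition 1** *In $\lceil\log_42m\rceil$ iterations the procedure finds a set $\Phi$ of inequalities tight at $x^*$ with this property. If $d$ lies in the initial subspace $V$ and $a_j^Td=0$ for all $j\in\Phi$, then*
$$|a_i^Td|\le s_i(x)\sqrt{2\,d^THd}\quad\text{for all } i .$$

We write $A(\Phi)=\{y:s_j(y)=0 \text{ for all } j\in\Phi\}$. This affine space contains $x^*$.

### Strategy for Real Data

Apply the procedure at $x^1$ with $H=0$ and $V=\{d:Qd=0,\ c^Td=0\}$. Since $K$ contains no line, Proposition 1 shows that no nonzero vector of $V$ is parallel to $A(\Phi)$. Hence $\dim A(\Phi)\le r+1$.

Now minimize $q$ on $A(\Phi)$, as in [1]. There are three cases.

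* A feasible minimizer is found. It must be $x^*$.
* An infeasible minimizer $x'$ is found. Then $q(x')\le q(x^*)$. So the segment from $x^1$ to $x'$ leaves the feasible set at a point of $K$, through an inequality $j$ that $x'$ violates.
* We find a direction $d$ parallel to $A(\Phi)$ with $Qd=0$ and $c^Td<0$. The ray from $x^1$ along $d$ leaves the feasible set at a point of $K$, through an inequality $j$ with $a_j^Td<0$.

In the last two cases $j$ is tight at $x^*$, and adding it to $\Phi$ lowers $\dim A(\Phi)$. Repeating this step at most $r+2$ times gives our first result.

**Theorem 1** *If a CQP with real data has a unique optimum solution, it can be found from any near optimum solution in $O(r+\log m)$ iterations.*

### Strategy for Integer Data

For $x\in K$ define the gap, the margin and their ratio by
$$\Gamma=q(x)-q(x^*),\qquad \mu=q(x^1)-q(x),\qquad R=\Gamma/\mu .$$
The margin is known, while the gap is not. A positive margin lets the procedure move in directions along which $q$ is curved.

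Let $x$ have positive slacks and $\mu>0$, and put $g=\nabla q(x)$. A *phase* begins by applying the procedure at $x$ with $V=\{d:g^Td=0\}$ and $H=Q/(2\mu)$. These satisfy (2).

Let $V'$ be the final subspace. By Proposition 1 and the boundedness of $K$, the matrix $Q$ is positive definite on $V'$. So $q$ has exactly one minimizer on each nonempty section of $A(\Phi)$ by a hyperplane $g^Ty=\text{constant}$. These minimizers form the set
$$\Lambda=\{y\in A(\Phi):\nabla q(y)\perp V'\},$$
which is a line or a point. The phase ends by computing a best feasible point $x^+$ in the affine hull of $x$ and $\Lambda$. This is a problem in at most two variables, and we solve it by examining all its faces simultaneously.

To bound $q(x^+)$, take $\hat y\in\Lambda$ with $g^T\hat y=g^Tx^*$, and put $d=x^*-\hat y\in V'$. Then $q(x^*)=q(\hat y)+\frac12d^TQd$. By convexity,
$$q(\hat y)\ge q(x)+g^T(x^*-x)=q(x^*)-\tfrac12(x-x^*)^TQ(x-x^*).$$
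Also
$$\Gamma=\nabla q(x^*)^T(x-x^*)+\tfrac12(x-x^*)^TQ(x-x^*), \tag{4}$$
and both terms on the right are nonnegative. It follows that $q(\hat y)\le q(x^*)$ and $d^TQd\le2\Gamma$.

Proposition 1 now gives
$$s_i(\hat y)=s_i(x^*)-a_i^Td\ge-\sqrt{2R}\,s_i(x)\quad\text{for all } i .$$
Hence $(\sqrt{2R}\,x+\hat y)/(1+\sqrt{2R})$ is feasible. It is a candidate for $x^+$, so convexity yields the following.

**Proposition 2** *A phase takes $O(\log m)$ iterations and produces a feasible $x^+$ with*
$$q(x^+)-q(x^*)\le\frac{\sqrt{2R}}{1+\sqrt{2R}}\,\Gamma .$$

Suppose now that the data are integral, that $x^1$ is rational, and that their total size is $L$. If $\nabla q(x^1)=0$ we stop. Otherwise a gradient step with multiplier $2^{-\mathrm{poly}(L)}$ gives a starting point with positive slacks and margin at least $2^{-\mathrm{poly}(L)}$.

We can fix an integer $\ell\ge3$, polynomial in $L$, with three properties:

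(a) the starting margin is at least $2^{-\ell}$, and $q(x^1)-q(x^*)\le2^\ell$;

(b) every positive slack at $x^*$ is at least $2^{-\ell}$;

(c) for feasible $x$, the numbers $\|x-x^*\|$ and $|s_i(x)-s_i(x^*)|$ are at most $2^\ell(\Gamma+\sqrt\Gamma)$.

The first two hold because $x^*$ has polynomial size. For (c) we use Hoffman's bound [14]: the distance from a point to the solution set of a consistent rational linear system is at most $2^{\mathrm{poly}(\text{size})}$ times its largest violation. Apply this to the constraints together with $Qy=Qx^*$ and $\nabla q(x^*)^T(y-x^*)\le0$. The only solution is $x^*$, and by (4) the violations at $x$ are at most $\Gamma+\sqrt{2\|Q\|\Gamma}$.

After each phase, round the coordinates of $(1-\eta)x^++\eta x^1$ to multiples of $\eta^2$. With $\eta=2^{-\mathrm{poly}(L)}$ small enough, the result has positive slacks and polynomial size. Its value exceeds $q(x^+)$ by less than any prescribed $2^{-O(\ell)}$. Take it as the next point if it improves on $x$, and otherwise keep $x$.

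As long as $\Gamma\ge2^{-6\ell}$, we have $2^{-7\ell}\le R\le2^{2\ell}$. The rounding error can then be absorbed by replacing $\sqrt{2R}$ with $2\sqrt R$ in Proposition 2. Since $\Gamma+\mu$ is constant, the next ratio satisfies
$$R'\le\frac{2R^{3/2}}{(1+\sqrt R)^2}\le\min\left\{2\sqrt R,\ \frac R2,\ 2R^{3/2}\right\}.$$

The first bound says $R'/4\le\sqrt{R/4}$, and brings $R$ down to $8$ in $O(\log\ell)$ phases. The second brings it down to $1/8$ in six more. The third says $4R'\le(4R)^{3/2}$, and gives $\Gamma<2^{-6\ell}$ after another $O(\log\ell)$ phases.

At that point, (b) and (c) show that the inequalities with slack below $2^{-\ell-1}$ are exactly those tight at $x^*$. The unique minimizer of $q$ subject to the corresponding equations is $x^*$.

Each linear system in a phase has coefficients of polynomial size, formed from the data, the current point, $w$ and $\Phi$. Rational linear systems can be solved in NC [15]. This completes the proof of the next result.

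**Theorem 2** *If a CQP with integer data has a unique optimum solution, it can be found from any rational near optimum solution in $O(\log m\,\log L)$ iterations, where $L$ is the size of the data and the starting point. The computation is in NC.*

The strict inequality in the definition of near optimum is needed. Following the usual encoding of circuits [16], take a variable $0\le z\le1$ and set each input wire equal to $0$ or $z$. For a NAND gate $y$ with inputs $a,b$, impose
$$\max\{z-a,\,z-b\}\le y\le\min\{z,\,2z-a-b\}.$$
The feasible set is the segment from $0$ to the vector of gate values. When we minimize $-z$, the point $0$ is as good as the only non-optimal face. Yet finding the optimum is P-hard.

If the optimum is not unique and the feasible set contains no line, first find a vertex $x^2$ of
$$\{x\text{ feasible}:Qx=Qx^1,\ c^Tx=c^Tx^1\}.$$
Then $q(x^2)=q(x^1)$, so the smallest face containing $x^2$ contains an optimum solution. It contains only one. Indeed, the difference $d$ of two optimum solutions satisfies $Qd=0$ and $c^Td=0$, so $x^2$ would not be a vertex. Theorems 1 and 2 apply on that face.

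## 3 The lower bound

An *algebraic method* is a decision tree for each number $m$ of inequalities and $n$ of variables. At each node it learns the signs of at most $W=(m+n)^{O(1)}$ rational functions of the input. At each leaf it outputs a vector of rational functions of the input. Arbitrary real constants are allowed. The degree of a rational function is the larger of the degrees of its numerator and denominator.

A ratio test takes one node. So does finding the rank of a matrix $B$, by testing the coefficients of the characteristic polynomial of $B^TB$. An iteration therefore takes a bounded number of nodes, and multiplies degrees by at most a polynomial factor. Accordingly we identify iterations with levels of the tree, and require degrees at most $(m+n)^{O(T)}$ in a tree of depth $T$.

A method has *polynomial degree* if all its degrees are $(m+n)^{O(1)}$. The strategy of Theorem 1 has polynomial degree. So does the method of [1] for positive definite $Q$: each of its steps applies to the current point a projective map whose coefficients have polynomial degree in the data.

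### A Family of Problems with a Common Starting Point

Fix $k\ge5$ and put $N=2^k$. Each of the $N$ odd integers $\theta$ with $|\theta|<N$ has a unique expansion
$$\theta=\sum_{j=1}^k2^{k-j}\beta_j,\qquad\beta_j=\pm1 .$$
Put
$$f_j(y)=\theta-\sum_{i<j}2^{k-i}y_i,\qquad\rho_j=f_j(\beta).$$
Then $\rho_j$ has sign $\beta_j$, and $1\le|\rho_j|\le N-1$.

Let $S_1=N^{10}$ and $S_{j+1}=S_j^6$. The variables are $\tau$ and $y_j,z_j,p_j$ for $j=1,\dots,k$. We use the linear abbreviations
$$t_j=S_j^4\tau,\qquad u_j=2^{k-j+1}S_j^3\sum_{l>j}S_l^{-3}y_l .$$
Problem $P_\theta$ is to minimize
$$q=\tau^2+N^3\tau+\sum_jS_j^{-4}\left(y_j^2+z_j^2-4f_j(y)\,y_j\right)+N^4\sum_j\left(p_j^2-u_j^2\right)$$
subject to $\tau\ge0$ and
$$z_j+t_j\ge\sigma f_j(y)\qquad(1\le j\le k,\ \sigma=\pm1), \tag{5}$$
$$|p_j-\sigma u_j|\le1+4t_j-\sigma y_j\qquad(1\le j\le k,\ \sigma=\pm1), \tag{6}$$
$$\sum_jS_j^{-3}\left(z_j-\theta y_j+\tfrac12p_j\right)\le0 . \tag{7}$$
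There are $n=3k+1$ variables and $m=6k+2$ linear inequalities. All the data are affine functions of $\theta$.

Exchanging the order of summation gives
$$\sum_j\tfrac12S_j^{-3}y_ju_j=\sum_lS_l^{-3}y_l\,\big(\theta-f_l(y)\big).$$
So the linear inequality (7) can also be written as
$$\sum_jS_j^{-3}D_j\le0,\qquad\text{where } D_j=z_j-f_j(y)\,y_j+\tfrac12(p_j-y_ju_j). \tag{8}$$
The purpose of this inequality is to force $y_j$ towards $\beta_j$ once the earlier digits are nearly correct.

Let $x^1$ have $\tau=1$ and all other coordinates zero. It is feasible, does not depend on $\theta$, and has $q(x^1)=N^3+1$. Let $x^*$ be given by
$$\tau=0,\qquad y_j=\beta_j,\qquad z_j=|\rho_j|,\qquad p_j=\beta_ju_j .$$
At this point $D_j=0$ and $|u_j|\le N^2S_j^{-15}$. Hence $x^*$ is feasible. Every inequality is tight there except those in (5) and (6) with $\sigma=-\beta_j$, which we call *false*.

**Strict convexity.** Put $Y_j=y_j/S_j^2$. In these variables, all the coefficients of $4S_j^{-4}f_j(y)y_j$ and of $u_j$ have absolute value at most $N^{-18}$. Since $k\le N$, the quadratic part of $q$ is positive definite. Moreover $|u_j|\le N^{-17}\|Y\|$, and for $\tau\ge0$,
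$$q\ge\tfrac12\|Y\|^2+\sum_jS_j^{-4}z_j^2+N^4\sum_jp_j^2-1 .$$
As $N^3+2\le N^4/4$, every point of $K$ satisfies
$$|y_j|,\,|z_j|\le N^2S_j^2,\qquad|p_j|\le\tfrac12,\qquad|u_j|\le\tfrac14 . \tag{9}$$

**Optimality of $x^*$.** For a feasible point $x$ put
$$d_j=1-\beta_jy_j,\qquad e_j=d_j+4t_j .$$
By (6), $e_j\ge|p_j-\beta_ju_j|\ge0$. In particular $d_j\ge-4t_j$ and $|d_j|\le e_j+4t_j$. Differentiating,
$$\begin{aligned}\nabla q(x^*)^T(x-x^*)={}&N^3\tau+2N^4\sum_jp_j^*(p_j-\beta_ju_j)\\&+\sum_jS_j^{-4}\Big[(4|\rho_j|-2)d_j-4\beta_j\big(f_j(y)-\rho_j\big)+2|\rho_j|\big(z_j-|\rho_j|\big)\Big].\end{aligned}$$

We have $|f_j(y)-\rho_j|\le N\sum_{i<j}|d_i|$. By (5), $z_j-|\rho_j|\ge-t_j-|f_j(y)-\rho_j|$. So the bracket is at least
$$2e_j-18Nt_j-3N^2\sum_{i<j}|d_i| .$$
Also $3N^2\sum_{j>i}S_j^{-4}\le S_i^{-4}$ and $2N^4|p_j^*|\le S_j^{-4}$. Therefore
$$\nabla q(x^*)^T(x-x^*)\ge N^3\tau+\sum_jS_j^{-4}\big(e_j-|d_j|-18Nt_j\big)\ge\big(N^3-k(18N+4)\big)\tau\ge0 .$$
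Thus $x^*$ is the unique optimum solution.

**Near optimality of $x^1$.** Fix $x\in K$, and write $f_j$ for $f_j(y)$. We must show that no false inequality is tight at $x$.

Call an index $i$ *settled* if $|f_i-\rho_i|\le\frac14$. Index $1$ is always settled. For a settled index, $\beta_if_i=|f_i|$ lies in $[\frac34,N]$, and (5) gives $z_i-f_iy_i\ge|f_i|d_i-t_i$. Also
$$p_i-y_iu_i=(p_i-\beta_iu_i)+\beta_id_iu_i .$$
Using (9), we obtain for every settled $i$
$$D_i\ge|f_i|\,d_i-t_i-\tfrac12\min\{e_i,1\}-\tfrac18|d_i| . \tag{10}$$
If $d_i\ge0$, the right side is at least $d_i/8-3t_i$. If $-4t_i\le d_i<0$, it is at least $-8Nt_i$. In both cases
$$D_i\ge\tfrac18d_i-8Nt_i\ge-9Nt_i . \tag{11}$$

For every $l\ge2$, settled or not, (9) gives
$$|f_l|\le2N^3S_{l-1}^2,\qquad|D_l|\le3N^5S_{l-1}^2S_l^2 .$$
Since $S_l=S_{l-1}^6$ and $3k\le N$, it follows that
$$\sum_{l>i}S_l^{-3}|D_l|\le3kN^5S_i^{-4}\le N^{-4}S_i^{-3}.$$

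Suppose that $1,\dots,i-1$ are settled. Then (11) gives
$$\sum_{h<i}S_h^{-3}D_h\ge-9N\tau\sum_{h<i}S_h\ge-\tau S_i=-S_i^{-3}t_i .$$
Substituting the last two estimates in (8) yields
$$D_i\le t_i+N^{-4}. \tag{12}$$

Now assume that a false inequality with index $j$ is tight. If it belongs to (5), then $t_j\le|z_j|+|f_j|$. If it belongs to (6), then by (9)
$$1+4t_j+\beta_jy_j\le1 , \tag{13}$$
so $4t_j\le|y_j|$. Either way $t_j\le2N^2S_j^2$. Consequently, for all $i<j$,
$$t_i=S_i^4S_j^{-4}t_j\le2N^2S_i^{-8}\le N^{-10}.$$

If $i<j$ and $1,\dots,i$ are settled, then (11) and (12) give
$$-4t_i\le d_i\le8(8N+1)t_i+8N^{-4},$$
and hence $|d_i|\le1/(4N)$. The same bound holds for the earlier indices, so
$$|f_{i+1}-\rho_{i+1}|\le\sum_{h\le i}2^{k-h}|d_h|\le\tfrac14 .$$
By induction, $1,\dots,j$ are all settled.

If the tight false inequality belongs to (5), then $z_j+t_j=-\beta_jf_j<\beta_jf_j$. This violates the other inequality in (5).

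If it belongs to (6), then (13) says $d_j\ge1+4t_j$. Now (10) gives
$$D_j\ge\tfrac58d_j-t_j-\tfrac12\ge\tfrac18+\tfrac32t_j ,$$
which contradicts (12). So (1) holds, and we have proved the following.

**Proposition 3** *For every odd $\theta$ with $|\theta|<2^k$, problem $P_\theta$ is strictly convex, the point $x^1$ is near optimum for it, and its optimum solution has $y_j=\beta_j$ for all $j$.*

### Counting the Iterations

Run an algebraic method of depth $T$, with all degrees at most $\Delta\ge1$, on the inputs $(P_\theta,x^1)$. Each function it tests becomes a rational function of $\theta$ of degree at most $\Delta$. The numerators and denominators at one node, apart from those that vanish identically, have at most $2W\Delta$ zeros. So a node splits a run of consecutive odd integers into at most $5W\Delta$ runs, on each of which all its signs are constant.

The $2^k$ values of $\theta$ thus fall into at most $(5W\Delta)^T$ runs. On each run, the output for $y_k$ is a single rational function of $\theta$.

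The correct value $\beta_k$ is congruent to $\theta-2$ modulo $4$, so it alternates between $1$ and $-1$. On a run of length $s$, a constant function is correct at most $(s+1)/2$ times. A nonconstant one is correct at most $2\Delta$ times.

Suppose a randomized method succeeds on each input with probability at least $2/3$. Then some fixed choice of its random numbers succeeds on two thirds of the values of $\theta$. Hence
$$\tfrac23\,2^k\le\tfrac12\,2^k+2\Delta(5W\Delta)^T,$$
that is,
$$2^k\le12\Delta(5W\Delta)^T .$$
Here $m=6k+2$ and $W=m^{O(1)}$. Substituting $\Delta=m^{O(1)}$ and $\Delta=m^{O(T)}$ gives the main result.

**Theorem 3** *Consider an algebraic method that, given a strictly convex quadratic program with $m$ inequalities and a near optimum solution, returns the optimum solution with probability at least $2/3$. For $m=6k+2$, on problems with $m/2$ variables, it needs $\Omega(\sqrt{m/\log m})$ iterations in the worst case. If it has polynomial degree, it needs $\Omega(m/\log m)$ iterations.*

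Since $r=m/2$ in these problems, Theorem 1 is optimal in $r$ up to a logarithmic factor among methods of polynomial degree.

After clearing denominators, $P_\theta$ has size $L=2^{\Theta(m)}$. The strategy of Theorem 2 is algebraic once $L$ is given and the rounding to multiples of $\eta^2$ is omitted; that rounding serves only to keep the numbers short. Every algebraic method needs $\Omega(\sqrt{\log L/\log\log L})$ iterations on these problems, so the factor $\log L$ in Theorem 2 cannot be removed within this class. Whether the bound $\Omega(m/\log m)$ holds without the restriction on degree remains open.
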